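# THE ORDER OF THE DAVIDSON METHOD WITH A PRECONDITIONING ERROR OF FINITE RANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Davidson method for a simple largest eigenvalue of a symmetric operator $A$, with preconditioner $(\theta I-M)^{-1}$, when $A-M$ has rank $p$ but need not be small. The first Ritz value is assumed to lie above the spectrum of $M$ and above the rest of the spectrum of $A$. We prove that the unrestarted method, in exact arithmetic, converges with R-order at least $\tau_p$, the root greater than one of $(\tau-1)(\tau^p-1)=4$. The constants do not depend on the dimension. For every $p$, an infinite-dimensional example has exactly this order, and its finite sections show that no dimension-independent bound for matrices can have a higher one. Lower bounds for the order of the restarted method follow.

**Key words.** Davidson method, preconditioner, low-rank modification, order of convergence, restarting

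**AMS subject classification.** 65F15

## 1. Introduction.

A matrix $M$ may approximate a symmetric matrix $A$ in two ways: the difference may have small norm, or it may have small rank. The second situation arises when a few entries are dropped to obtain a banded or block diagonal matrix. For a positive definite linear system its effect is well known. If $A-M$ has rank $p$, preconditioned conjugate gradients terminate in at most $p+1$ steps. We ask what replaces this statement for the Davidson method [7], in the generalized form of [6], [11].

```
Choose a finite-dimensional subspace V_1;
for k = 1, 2, ... do
    Compute the largest Ritz pair (θ_k, x_k) of A over V_k, with ||x_k|| = 1;
    r_k := (θ_k I − A) x_k;     if r_k = 0 then exit;
    t_k := (θ_k I − M)^{-1} r_k;
    V_{k+1} := V_k + Span(t_k);
end for
```

The question comes from Example 5.1 of Crouzeix, Philippe, and Sadkane [6]. There $A$ is tridiagonal except for two corner entries. With its tridiagonal part as $M$, the residual norms are about $0.5$, $0.21$, $8.5\cdot10^{-5}$, and $3.8\cdot10^{-13}$. This behaviour is attributed in [6] to the quality of the approximation. However, $A-M$ also has rank two. Since the shift changes at every step, the termination argument does not apply. What does the rank alone guarantee?

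Let $\tau_p$ be the unique root greater than one of

$$(\tau-1)(\tau^p-1)=4, \tag{1}$$

and let $\delta_k$ be the error in $\theta_k$. Under assumptions (H1) and (H2) below, we prove that

- $\delta_{k+p}\le C^k\delta_k(\delta_1\cdots\delta_{k-1})^4$, with $C$ independent of the dimension;
- consequently $\delta_k\le\exp(-\kappa\tau_p^k)$ with $\kappa>0$, so that the R-order [14] is at least $\tau_p$;
- for every $p$, both inequalities can be reversed, with other constants, in an infinite-dimensional example.

Morgan and Scott [11] relate the asymptotic behaviour of the method to the Krylov spaces obtained by freezing the shift. Quantitative estimates have been given by Oliveira [13], Ovtchinnikov [15], and Notay [12]; see [2] for one-step preconditioned iterations. These works measure a preconditioner mainly by spectral or norm bounds. In [4], superlinear convergence is obtained from shift-and-invert preconditioners that become optimal in the limit. We know of no earlier determination of the order in terms of the rank of $A-M$.

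Orders are known for some related subspace methods. Kressner, Lu, and Vandereycken [9] obtain $1+\sqrt2$ for a problem with one parameter. Aziz, Mengi, and Voigt [3] prove quadratic convergence for rational eigenproblems, adding whole blocks of resolvent vectors at each step. A modification of rank $p$ reduces to such a problem of order $p$ [1], but the Davidson method adds only one combination of the $p$ resolvent vectors.

The analogy with nonlinear conjugate gradients [5] suggests that the error is squared every $p$ steps, which gives the order $2^{1/p}$. Rayleigh quotient iteration, implemented by the Woodbury formula, cubes the error with $p+1$ solves with $\theta I-M$. Table 1 compares these orders per solve, without counting factorizations. The difference grows with $p$: by (1), $\tau_p-1\sim(\log p)/p$, and the order $\tau_p^{\,p}$ of $p$ consecutive steps is asymptotic to $4p/\log p$.

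TABLE 1. *Orders per solve with $\theta I-M$.*

| $p$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| $\tau_p$ | 3 | 2.130 | 1.811 | 1.641 | 1.534 | 1.304 |
| $2^{1/p}$ | 2 | 1.414 | 1.260 | 1.189 | 1.149 | 1.072 |
| $3^{1/(p+1)}$ | 1.732 | 1.442 | 1.316 | 1.246 | 1.201 | 1.105 |

The main inequality is proved in §2. The proof estimates volumes, in the spirit of the bounds by products of eigenvalues or singular values due to Winther [16] and Moret [10] for linear equations. The order and the effect of restarting are derived in §3, and the example is built in §4.

**Notations and general assumptions.** $A$ and $M$ are bounded self-adjoint operators on a real Hilbert space $\mathcal H$ of dimension at least two, possibly infinite. The inner product is written $u^Tv$, and arithmetic is exact. We assume the following.

(H1) $E=A-M$ has rank $p\ge1$.

(H2) The maximum $\lambda$ of the spectrum of $A$ is a simple eigenvalue, with unit eigenvector $x$, and $\theta_1\ge\max(\lambda',\mu)+\gamma$ for some $\gamma>0$. Here $\lambda'$ is the maximum of the spectrum of $A$ on $\{x\}^\perp$, and $\mu$ is that of $M$.

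Thus the preconditioners are positive definite, as in [6]. We set

$$\delta_k=\lambda-\theta_k,\qquad e_k=\sqrt{\delta_k},\qquad \pi_k=\prod_{1\le j<k}\delta_j .$$

If the algorithm exits, all later errors are zero. For $j\le0$ we put $\delta_j=e_j=\pi_j=1$, so that $\pi_{j+1}=\delta_j\pi_j$ for every integer $j$. The orthogonal projection onto $\mathcal V_k^\perp$ is denoted by $P_k$.

In §§2 and 3 the problem is scaled so that $\|A\|,\|M\|\le1/2$. The sequence $(\delta_j)_{j\in\mathbf Z}$ is then nonincreasing. The letter $C$ and the symbols $O$, $\lesssim$, and $\asymp$ refer to constants that depend only on $p$ and $\gamma$.

## 2. Proof of the main inequality.

THEOREM 2.1. *Under* (H1) *and* (H2), *there is a constant $C\ge1$, depending only on $p$ and $\gamma$, such that*

$$\delta_{k+p}\le C^k\,\delta_k\,\pi_k^4\qquad\text{for all }k\ge1. \tag{2}$$

*Moreover, $\delta_{p+1}\le C\delta_1^2$.*

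The proof uses four lemmas. We may suppose that all the errors involved are positive, since otherwise the left-hand side vanishes. Write $x_k=\alpha_kx+h_k$ with $h_k\perp x$ and $\alpha_k\ge0$. The first lemma collects standard estimates.

LEMMA 2.2. *We have $\alpha_k\asymp1$, $|r_k^Tx|\asymp\delta_k$, and*

$$\|h_k\|\asymp\|r_k\|\asymp\|P_kx\|\asymp\|P_kt_k\|\asymp e_k .$$

*Furthermore, $\delta_{k+1}\le\varrho\,\delta_k$ for some $\varrho=\varrho(p,\gamma)<1$.*

*Proof.* From $\delta_k=h_k^T(\lambda I-A)h_k$ we get $(\delta_k+\gamma)\|h_k\|^2\le\delta_k\le\|h_k\|^2$. This gives the estimates of $h_k$ and $\alpha_k$. Those of $r_k$ and $r_k^Tx$ follow from

$$r_k=-\delta_k\alpha_kx+(\theta_kI-A)h_k .$$

Since $r_k\perp\mathcal V_k$, we have $|r_k^Tx|/\|r_k\|\le\|P_kx\|\le\|x-\alpha_kx_k\|=\|h_k\|$. Similarly, $r_k^Tt_k\ge\|r_k\|^2$ gives

$$\|r_k\|\le\|P_kt_k\|\le\|t_k\|\le\|r_k\|/\gamma .$$

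Finally, the vector $v=x_k-\gamma^2t_k\in\mathcal V_{k+1}$ has norm $O(1)$ and satisfies

$$v^T(A-\theta_kI)v\ge2\gamma^2r_k^Tt_k-\gamma^4\|t_k\|^2\ge\gamma^2\|r_k\|^2 .$$

Hence $\theta_{k+1}-\theta_k\gtrsim\delta_k$. □

Factor $E=USU^T$, where $U:\mathbf R^p\to\mathcal H$ is an isometry and $S$ is symmetric, so that $\|S\|\le1$. Define

$$G(\theta)=(\theta I-M)^{-1}U,\qquad G=G(\lambda),\qquad c=SU^Tx,\qquad y=G'(\lambda)c .$$

Then $x=Gc$. We also set $c_k=SU^Tx_k$. This vector is nonzero, since otherwise $\theta_k=x_k^TMx_k\le\mu$. In the algorithm, $t_k$ may be replaced by

$$z_k=x_k-t_k=G(\theta_k)c_k. \tag{3}$$

LEMMA 2.3. *There is a $p\times p$ matrix $\Phi=O(1)$ such that, with $H=G\Phi G^T+yx^T+xy^T$,*

$$z_k=\alpha_kx+GSU^Th_k-\alpha_k\delta_ky+O(e_k^3), \tag{4}$$

$$z_k=\alpha_kx+Hr_k+O(e_k^3). \tag{5}$$

*Proof.* Insert $c_k=\alpha_kc+SU^Th_k$ in (3) and expand $G(\theta_k)$ at $\lambda$. This gives (4).

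Let $N(\theta)$ be the inverse of $\theta I-A$ on $\{x\}^\perp$, extended by $N(\theta)x=0$, and put $H(\theta)=N(\theta)-(\theta I-M)^{-1}$. Since $N(\theta_k)r_k=h_k$, we have $z_k=\alpha_kx+H(\theta_k)r_k$. Moreover, $H(\theta_k)-H(\lambda)=O(\delta_k)$. For $\theta_1\le\theta<\lambda$, two applications of the resolvent identity give

$$H(\theta)=G(\theta)\big(S+SU^TN(\theta)US\big)G(\theta)^T+\frac{G(\theta)cc^TG(\theta)^T-xx^T}{\theta-\lambda}.$$

Letting $\theta\to\lambda$ shows that $H=H(\lambda)$ has the stated form. □

We now use the exterior powers of $\mathcal H$, in which $\|v_1\wedge\dots\wedge v_s\|^2$ is the Gram determinant of $v_1,\dots,v_s$. For $\Omega\in\bigwedge^s\mathcal H$, let $|\Omega|_k=\|(\bigwedge^sP_k)\Omega\|$. This is a volume measured modulo $\mathcal V_k$. The vector $P_kz_k=-P_kt_k$ spans the orthogonal complement of $\mathcal V_k$ in $\mathcal V_{k+1}$. Therefore

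$$|z_k\wedge\Omega|_k=\|P_kz_k\|\,|\Omega|_{k+1}\asymp e_k|\Omega|_{k+1}. \tag{6}$$

For $I\subset\{1,\dots,p\}$, let $g_I$ be the exterior product of the columns of $G$ with indices in $I$. For $0\le s\le p$, define

$$X_s(k)=\max_{|I|=s}|x\wedge g_I|_k,\qquad Y_s(k)=\max_{|I|=s}|x\wedge y\wedge g_I|_k .$$

Note that $X_0(k)\asymp e_k$. Also $X_p(k)=0$, because $x=Gc$.

LEMMA 2.4. *We have $X_{p-1}(k)\le C^k\pi_k$ and $Y_{p-1}(k)\le C^ke_k\pi_k$.*

*Proof.* Let $\varphi(\theta)$ be the exterior product of the $p$ columns of $P_kG(\theta)$. Since $x=Gc$ and $\|c\|\le1$,

$$X_{p-1}(k)\le\|\varphi(\lambda)\|,\qquad Y_{p-1}(k)\le\|P_ky\wedge\varphi(\lambda)\| .$$

For $j<k$ we have $P_kG(\theta_j)c_j=P_kz_j=0$, so $\varphi$ vanishes at the distinct points $\theta_1,\dots,\theta_{k-1}$. Write

$$\varphi(\theta)=\psi(\theta)\prod_{1\le j<k}(\theta-\theta_j).$$

Then $\psi(\lambda)$ and $\psi'(\lambda)$ are divided differences of $\varphi$, of orders $k-1$ and $k$, with nodes in $[\theta_1,\lambda]$. At complex points within distance $\gamma/2$ of this interval, $\varphi$ is analytic and bounded by $(2/\gamma)^p$. Cauchy's estimates and the Hermite–Genocchi formula yield

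$$\|\psi(\lambda)\|,\ \|\psi'(\lambda)\|\le(2/\gamma)^{p+k}.$$

As $\varphi(\lambda)=\pi_k\psi(\lambda)$, the first bound follows.

The product $P_kG(\theta)c\wedge\varphi(\theta)$ vanishes identically, and hence so does $P_kG(\theta)c\wedge\psi(\theta)$. Differentiation at $\lambda$ gives

$$P_ky\wedge\psi(\lambda)=-P_kx\wedge\psi'(\lambda).$$

Since $\|P_kx\|\lesssim e_k$, this proves the second bound. □

LEMMA 2.5. *Let $0\le s\le p-1$ and $i=k+s+1-p$. Then*

$$X_s(k)\le C^k\pi_i,\qquad Y_s(k)\le C^ke_i\pi_i. \tag{7}$$

*If $|I|=s\ge1$, we also have*

$$e_k|g_I|_{k+1}\le C^k\pi_i. \tag{8}$$

*Proof.* Apply (6) to $x\wedge g_I$ and to $x\wedge y\wedge g_I$, and substitute (4). Products with a repeated factor vanish. For $s\le p-2$ we obtain

$$X_s(k+1)\lesssim X_{s+1}(k)+e_kY_s(k)+\delta_kX_s(k),$$

$$Y_s(k+1)\lesssim Y_{s+1}(k)+\delta_kY_s(k).$$

We prove (7) by induction on $k$. For $k=1$ we have $i\le1$, and all the quantities are $O(e_1)$. For $s=p-1$, Lemma 2.4 applies at every step. For $s\le p-2$ we have $i+1\le k$, so that

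$$e_ke_i\pi_i\le\pi_{i+1},\qquad\delta_k\pi_i\le\pi_{i+1},\qquad\delta_ke_i\pi_i\le e_{i+1}\pi_{i+1}.$$

The two recurrences therefore carry (7) from $k$ to $k+1$ at the cost of a fixed factor. We choose $C$ larger than this factor.

For (8), let $f=r_k/\|r_k\|\in\mathcal V_k^\perp$, and let $F$ be a unit element of $\bigwedge^s\mathcal V_{k+1}^\perp$. Laplace expansion gives

$$\langle f\wedge F,x\wedge g_I\rangle=(f^Tx)\langle F,g_I\rangle+\sum_{j\in I}\pm(f^Tg_{\{j\}})\langle F,x\wedge g_{I\setminus\{j\}}\rangle .$$

Since $|f^Tx|\asymp e_k$, taking the supremum over $F$ yields

$$e_k|g_I|_{k+1}\lesssim X_s(k)+X_{s-1}(k+1).$$

By (7), both terms are at most $C^{k+1}\pi_i$. □

*Proof of Theorem 2.1.* The bound $\delta_{p+1}\lesssim\delta_1^2$ is the square of (7) for $X_0(p+1)$. To prove (2), define

$$Z_s(k)=\sup\big\{|x\wedge Hf_1\wedge\dots\wedge Hf_s|_k:\ f_j\in\mathcal V_k^\perp,\ \|f_j\|\le1\big\}.$$

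Thus $Z_0(k)\asymp e_k$. In a product that contains $x$, the operator $H$ may be replaced by

$$yx^T+G\Phi G^T=[y,G]\begin{pmatrix}1&0\\0&\Phi\end{pmatrix}[x,G]^T .$$

Let $1\le s\le p$, and let the $f_j$ lie in the unit ball of $\mathcal V_l^\perp$. The Cauchy–Binet formula gives

$$|x\wedge Hf_1\wedge\dots\wedge Hf_s|_k\lesssim X_s(k)\max_{|I|=s}|g_I|_l+Y_{s-1}(k)X_{s-1}(l). \tag{9}$$

For $s=p$ and $l=k$ the first term vanishes, and Lemma 2.4 gives

$$Z_p(k)\le C^ke_k\pi_k^2. \tag{10}$$

Now let $s\le p-1$ and $i=k+s+1-p$. Put $\Omega=x\wedge Hf_1\wedge\dots\wedge Hf_s$, with the $f_j$ in the unit ball of $\mathcal V_{k+1}^\perp$. By (5) and (6),

$$e_k|\Omega|_{k+1}\lesssim|Hr_k\wedge\Omega|_k+e_k^3|\Omega|_k\lesssim e_kZ_{s+1}(k)+e_k^3|\Omega|_k .$$

The last inequality uses $r_k\in\mathcal V_k^\perp$. For $s\ge1$, relations (7)–(9) with $l=k+1$ show that

$$\delta_k|\Omega|_k\le C^k\big(e_k\pi_i^2+\delta_ke_{i-1}\pi_{i-1}\pi_i\big)\le2C^ke_k\pi_i^2 .$$

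For $s=0$, a bound of the same form follows from $\delta_k|x|_k\asymp e_kX_0(k)^2$ and (7). Consequently,

$$Z_s(k+1)\lesssim Z_{s+1}(k)+C^ke_k\,\pi_{k+s+1-p}^2. \tag{11}$$

Apply (11) with $(k,s)$ replaced by $(k+j,\,p-1-j)$, for $j=0,\dots,p-1$. The index of $\pi$ equals $k$ each time, and $e_{k+j}\le e_k$. With (10), we obtain

$$e_{k+p}\asymp Z_0(k+p)\le C^ke_k\pi_k^2 .$$

Squaring gives (2). □

## 3. Order of convergence.

**3.1. The method without restarting.** Write $\tau=\tau_p$. Equation (1) implies

$$\tau^{k+p}=\tau^k+4\Big(\frac{\tau^2}{\tau-1}+\sum_{j=2}^{k-1}\tau^j\Big)\qquad(k\ge2). \tag{12}$$

COROLLARY 3.1. *Under* (H1) *and* (H2), *there is $\kappa=\kappa(p,\gamma)>0$ such that $\delta_k\le\exp(-\kappa\tau_p^k)$ for all $k\ge1$.*

*Proof.* Let $C$ be the constant in (2), and put $\ell_k=-\log(C\delta_k)$. Suppose first that $\ell_1\ge1$. Since $k\le4(k-1)$ for $k\ge2$, inequality (2) gives

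$$\ell_{k+p}\ge\ell_k+4\sum_{j=1}^{k-1}\ell_j\qquad(k\ge2). \tag{13}$$

Choose $\kappa>0$ so that $\kappa\tau^2/(\tau-1)\le1$ and $\kappa\tau^{p+1}\le1$. Then $\ell_k\ge\kappa\tau^k$ for $k\le p+1$. Comparison of (12) and (13) extends this to all $k$.

In general, Lemma 2.2 shows that $\ell_{k_0}\ge1$ for some $k_0=k_0(p,\gamma)$. We apply the preceding argument with $\mathcal V_{k_0}$ as the initial subspace. Since $\delta_k\le1-\gamma$ for all $k$, decreasing $\kappa$ accounts for the shift of index and for the first steps. □

By Lemma 2.2, the residual norms and the eigenvector errors have the same R-order as $\delta_k$. For fixed $p$ and $\gamma$, a small tolerance $\mathrm{tol}$ is thus reached within $\log\log(1/\mathrm{tol})/\log\tau_p+O(1)$ steps, whatever the size of the matrix.

**3.2. The restarted method.** Suppose that, as in [6], the process restarts from the current Ritz vector whenever the subspace reaches dimension $m\ge2$. Define

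$$\nu_1=\dots=\nu_p=1,\qquad\nu_{p+1}=2,\qquad\nu_{k+p}=\nu_k+4\sum_{j=1}^{k-1}\nu_j\quad(k\ge2).$$

COROLLARY 3.2. *Under* (H1) *and* (H2), *the restarted method converges. A cycle that begins from one vector with error $\delta$ ends with error at most $C(p,\gamma,m)\,\delta^{\nu_m}$. In particular, the cycles converge at least quadratically if $m\ge p+1$.*

*Proof.* Assumption (H2) persists from cycle to cycle, so Lemma 2.2 gives convergence. Within a cycle, the bound $\delta_k\le C(p,\gamma,k)\delta_1^{\nu_k}$ follows from monotonicity for $k\le p$, and from Theorem 2.1 by induction for $k>p$. □

For $p=2$ and $m=3,4,5,6,7$, the guaranteed orders per cycle are $2,5,10,21,46$.

*Remark.* In Example 5.1 of [6], the Perron–Frobenius theorem shows that $\lambda$ is simple and that $\mu<\lambda$. Our estimates therefore apply with $p=2$ once a Ritz value exceeds $\max(\lambda',\mu)$. They describe the worst case, and a particular problem may converge faster.

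## 4. Sharpness of the order.

THEOREM 4.1. *For every $p\ge1$ there exist operators $A$ and $M$ and a one-dimensional initial subspace, satisfying* (H1) *and* (H2), *such that*

$$\delta_{k+p}\ge K^{-k}\delta_k\pi_k^4\qquad\text{and}\qquad\delta_k\ge\exp(-K\tau_p^k) \tag{14}$$

*for some $K$ and all $k\ge1$. For every $n$, the errors $\delta_1,\dots,\delta_n$ are also produced by a pair of finite symmetric matrices with the same $p$, the same $\gamma$, and no larger norms.*

The construction depends on a small parameter $\varepsilon>0$. In §§4.1–4.3 the implied constants depend on $p$ only, and $|\cdot|$ is the Euclidean norm. We put $d=p-1$. When $d=0$, all vectors and blocks of size $d$ are omitted.

**4.1. The example.** For $d\ge1$ we need unit vectors $v_j\in\mathbf R^d$, periodic in $j\in\mathbf Z$ with period $d+2$, such that

- $v_i^Tv_j=0$ when $2\le|i-j|\le d$;
- $v_j^Tv_{j+1}\ne0$;
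- any $d$ consecutive vectors are independent.

Configurations of this kind are known as Napier cycles [8]. To obtain one, let $T$ be the adjacency matrix of a cycle of length $d+2$, with the sign of one edge reversed. Its eigenvalues are $2\cos((2j+1)\pi/(d+2))$, and the largest, $\rho=2\cos(\pi/(d+2))$, is double. Thus $I-T/\rho$ is the Gram matrix of $d+2$ unit vectors in $\mathbf R^d$. The third property holds because a path with $d$ vertices has spectral radius $2\cos(\pi/(d+1))<\rho$.

Let $\mathcal H$ be the space of square-summable sequences $(f_n)_{n\ge0}$ in $\mathbf R^p$, identified with the power series $f(z)=\sum f_nz^n$. Set $(Mf)_n=f_{n-1}+f_{n+1}$, with $f_{-1}=0$, and let $U$ map a vector to the corresponding constant function. The spectrum of $M$ is $[-2,2]$. For $\theta=\zeta+1/\zeta$ with $0<\zeta<1$,

$$G(\theta)v=\frac{\zeta v}{1-\zeta z},\qquad G(\theta)^Tf=\zeta f(\zeta),\qquad U^TG(\theta)=\zeta I. \tag{15}$$

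Put $\beta_n=\varepsilon^n$ for $1\le n\le p$, and define

$$B=[\beta_1v_1,\dots,\beta_dv_d],\qquad\Sigma=\operatorname{diag}(1,B),\qquad S^{-1}=\tfrac12I+\operatorname{diag}\big(0,(B^TB)^{-1}\big).$$

Let $A=M+USU^T$. The spectrum of $A$ above $2$ consists of the points where $S^{-1}-\zeta I$ is singular. For small $\varepsilon$, the only such point is the simple eigenvalue $\lambda=5/2$, which corresponds to $\zeta=1/2$.

We write

$$\theta_k=\zeta_k+1/\zeta_k,\qquad\xi_k=\zeta_k-\tfrac12,\qquad\chi_k(z)=\frac{z-\zeta_k}{1-\zeta_kz}.$$

With $\xi_0=\varepsilon^{2p+2}$ and $w_0=\varepsilon^{p+2}v_0$, let $\mathcal V_1$ be spanned by $G(\theta_0)\Sigma^T\binom1{w_0}$. Its angle with $x$ tends to zero with $\varepsilon$. Hence (H2) holds, the $\xi_k$ are uniformly small, and $\xi_k\asymp\delta_k$ for $k\ge1$. We keep the convention $e_0=1$.

**4.2. One step of the method.** We describe $\mathcal V_k^\perp$ by a tangential Schur recursion. We shall have $\mathcal V_k^\perp=R_k\mathcal H$, where $R_k$ is a real rational $p\times p$ matrix function without poles in the closed unit disk, and

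$$\text{the singular values of }R_k(z)\text{ lie in }[\tfrac12,2]\text{ for }|z|=1. \tag{16}$$

The columns of $Q_k=\Sigma R_k$ are numbered $q_k,\dots,q_{k+d}$. We write $q_n=\binom{a_n}{b_n}$, with $a_n$ scalar. The columns are updated in place. By (16), their first two derivatives are $O(1)$ near $z=1/2$.

For $k=1$ we take

$$q_n=\beta_n\binom{-w_0^Tv_n}{v_n}\quad(1\le n\le d),\qquad q_p=\binom{\chi_0}{0}.$$

By (15), this gives $\mathcal V_1^\perp=R_1\mathcal H$. The singular values of $R_1$ on the unit circle are $1+O(\varepsilon)$.

Let $\mathbf a^T$ be the first row of $Q_k$, and let $\mathbf b$ be the block formed by its other rows.

LEMMA 4.2. *Assume that $\mathcal V_k^\perp=R_k\mathcal H$ and that* (16) *holds. Then $c_k$ is a multiple of a vector $\Sigma^T\binom1{w_k}$. With $\sigma=Q_k(\zeta_k)^T\binom1{w_k}$, we have*

$$\xi_k=\mathbf a(\zeta_k)^TW\sigma,\qquad(I-\xi_kBB^T)w_k=-\mathbf b(\zeta_k)W\sigma, \tag{17}$$

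*where $W$ is symmetric positive definite with eigenvalues $\asymp1$. Moreover, $e_k\asymp|\mathbf a(1/2)|$.*

*Proof.* Define a symmetric matrix $\Delta$ by letting $v^T\Delta v$ be the squared distance from $G(\theta_k)v$ to $\mathcal V_k$ in the norm induced by $\theta_kI-M$. Since $r_k\perp\mathcal V_k$, the nearest point for $v=c_k$ is $x_k$. Hence

$$\Delta c_k=U^T(G(\theta_k)c_k-x_k)=(\zeta_kI-S^{-1})c_k .$$

By (15) and (16),

$$v^T\Delta v\asymp\sup_{f\ne0}\frac{|v^TR_k(\zeta_k)f(\zeta_k)|^2}{\|R_kf\|^2}\asymp|R_k(\zeta_k)^Tv|^2 .$$

Thus $\Delta=R_k(\zeta_k)WR_k(\zeta_k)^T$ with $W$ as stated. Writing $c_k=\Sigma^T\tilde c$, we get

$$\big(\operatorname{diag}(-\xi_k,\ I-\xi_kBB^T)+Q_k(\zeta_k)WQ_k(\zeta_k)^T\big)\tilde c=0 .$$

As $\mathbf b=O(\varepsilon)$ and $\tilde c\ne0$, the first component of $\tilde c$ cannot vanish. This proves (17).

It follows that $w_k=O(\varepsilon|\sigma|)$ and $\sigma=\mathbf a(\zeta_k)+O(\varepsilon^2|\sigma|)$, so that $\xi_k\asymp|\mathbf a(\zeta_k)|^2$. Finally, $\mathbf a(\zeta_k)-\mathbf a(1/2)=O(\xi_k)$, and $\xi_k$ is small. □

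Number the components of $\sigma$ as $\sigma_k,\dots,\sigma_{k+d}$. By (3) and (15), $R_kf$ lies in $\mathcal V_{k+1}^\perp$ exactly when $\sigma^Tf(\zeta_k)=0$. If $\sigma_k\ne0$, we therefore obtain $Q_{k+1}$ by performing

$$q_n:=q_n-\frac{\sigma_n}{\sigma_k}q_k\quad(k<n\le k+d),\qquad q_{k+p}:=\chi_kq_k, \tag{18}$$

and discarding $q_k$. Since $|\chi_k|=1$ on the unit circle, the singular values in (16) change by factors $1+O(\max_{n>k}|\sigma_n/\sigma_k|)$ when these multipliers are small. Every column of $Q_k$ satisfies

$$q_n(\zeta_j)^T\binom1{w_j}=0\qquad(0\le j<k). \tag{19}$$

For $p=1$ there is no elimination and (16) persists. Lemma 4.2 then gives $e_k>0$ and $e_{k+1}\asymp|\chi_k(1/2)|e_k\asymp e_k^3$.

**4.3. Sizes of the columns.** Let $p\ge2$. From now on $a_n$, $b_n$, and the derivative $a_n'$ are evaluated at $1/2$. For $j\ge0$ we define, as the iteration proceeds,

$$\omega_j=|w_j|,\qquad u_j=w_j/\omega_j,\qquad s_j=\xi_j/\omega_j,\qquad\beta_{j+p}=s_je_j .$$

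For $j=0$ this agrees with $\beta_p=\varepsilon^p$. Let $\eta_k=\varepsilon^{\max(1,k-p)}$, so that $\sum_{k\ge1}\eta_k=O(\varepsilon)$.

LEMMA 4.3. *If $\varepsilon$ is small enough, then for every $k\ge1$ the matrix $Q_k$ is defined,* (16) *holds, and:*

(i) *for $k\le n\le k+d$, we have $|a_n|\lesssim\omega_{k-1}\beta_n$ and $|b_n|\lesssim\beta_n$; the function $q_n$ is constant if $n\le d$, and $|a_n'|\lesssim e_{n-p}$ otherwise;*

(ii) *$|a_{k+d}|\asymp\omega_{k-1}\beta_{k+d}$ and $|b_{k+d}|\lesssim\varepsilon\beta_{k+d}$;*

(iii) *$|b_k|\asymp\beta_k$, $\ e_k\asymp|a_k|\asymp\omega_{k-1}|b_k|$, and $\omega_k\asymp e_k|b_k|$;*

(iv) *$u_k=\pm b_k/|b_k|+O(\eta_k)$ and $u_k=\pm v_k+O(\varepsilon)$.*

*Proof.* Statements (i), (ii), and (16) hold for $k=1$. Suppose that they hold at step $k$, and that the argument below has been completed for the earlier steps. We prove (iii) and (iv), and then pass to step $k+1$. The uniformity of the constants is checked at the end.

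*Separation of scales.* For $1\le j<k$, statement (iii) gives $\omega_j\asymp\beta_j^2\omega_{j-1}$ and $s_j\asymp\omega_{j-1}$. Hence $s_1/s_0\asymp\varepsilon^2$, and $s_j/s_{j-1}\asymp\beta_{j-1}^2$ for $j\ge2$. Also $\beta_{j+p}/\beta_{j+p-1}\le s_j/s_{j-1}$. By induction, the quantities defined so far satisfy $\beta_{n+1}\le\varepsilon\beta_n$ and

$$\beta_n\le\varepsilon^n,\qquad\frac{\beta_{n+1}}{\beta_n}\lesssim\eta_n,\qquad\frac{s_j}{s_{j-1}}\lesssim\varepsilon^j,\qquad\frac{\omega_j}{\omega_{j-1}}\lesssim\varepsilon^{2j}. \tag{20}$$

Let $q_n$ be a current column, and let $0\le j<k$ with $j>n-p$. Taylor's formula gives

$$q_n(\zeta_j)^T\binom1{w_j}=a_n+w_j^Tb_n+O(\eta_k\omega_j\beta_n). \tag{21}$$

Indeed, the remainder is zero if $n\le d$. Otherwise it is at most a constant times

$$\xi_j(e_{n-p}+\xi_j+\omega_j)\lesssim\xi_je_{n-p}=\omega_j\beta_n\frac{s_j}{s_{n-p}}\lesssim\varepsilon^j\omega_j\beta_n ,$$

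and $j\ge\max(1,k-p)$.

*Length of $b_k$.* Suppose first that $k\le d$. Initially $b_k=\beta_kv_k$. At each step $j<k$, relation (19) gives $a_k=-w_{j-1}^Tb_k$, and we have $v_{j-1}\perp v_k$. Using (iv), and (23) below for that earlier step, we find successively that each elimination changes $b_k$ by $O(\varepsilon\beta_k)$. Thus $b_k=\beta_k(v_k+O(\varepsilon))$.

Suppose now that $k\ge p$. By (ii) and (23) at step $k-d$, the first elimination turns $b_k$ into a multiple of $u_{k-d}$ of length $\asymp\beta_k$, up to $O(\varepsilon\beta_k)$. Each later step $j<k$ adds a multiple of $u_j$, again up to $O(\varepsilon\beta_k)$. By (iv), the vectors $u_{k-d},\dots,u_{k-1}$ are uniformly independent. Hence $|b_k|\asymp\beta_k$.

*Direction of $b_k$.* For all $k$, statement (i) and relations (19)–(21) give

$$|u_j^Tb_k|\lesssim\Big(\frac{\omega_{k-1}}{\omega_j}+\eta_k\Big)\beta_k\lesssim\eta_k|b_k|\qquad(\max(0,k-d)\le j\le k-2). \tag{22}$$

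We claim that $b_k/|b_k|=\pm v_k+O(\varepsilon)$. This is already known for $k\le d$, and it is trivial for $d=1$. In the other cases, (22) shows that $b_k/|b_k|$ is within $O(\eta_k)$ of a unit normal to the $d-1$ vectors $u_{k-d},\dots,u_{k-2}$. For $k=p$, this normal is $\pm v_p+O(\varepsilon)$.

For $k>p$, apply (22) and (iv) at the steps $k-d,\dots,k-2$. They show that $u_{k-d-2}$ is orthogonal to the same $d-1$ vectors up to $O(\eta_{k-d})$. Therefore

$$b_k/|b_k|=\pm u_{k-d-2}+O(\eta_{k-d}).$$

We iterate this relation together with the first part of (iv). The errors have sum $O(\varepsilon)$, and $(v_j)$ has period $d+2$, so the claim follows.

Since $v_{k-1}^Tv_k\ne0$, relations (19) and (21) with $j=k-1$ now give $|a_k|\asymp\omega_{k-1}|b_k|$.

*The Ritz pair.* By (i) and (20), we have $|a_n|\lesssim\eta_k|a_k|$ and $|b_n|\lesssim\eta_k|b_k|$ for $n>k$. Lemma 4.2 yields $e_k\asymp|a_k|$, and in particular $e_k\lesssim\beta_k\le\eta_k$. Consequently,

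$$\mathbf a(\zeta_k)=a_k\big((1,0,\dots,0)^T+O(\eta_k)\big),\qquad\mathbf b(\zeta_k)=[b_k,0,\dots,0]+O(\eta_k\beta_k).$$

From (17), $\sigma=\mathbf a(\zeta_k)+O(\beta_k^2|\sigma|)$. Hence $\sigma_k=a_k(1+O(\eta_k))$ and

$$w_k=-a_k\big(W_{11}b_k+O(\eta_k\beta_k)\big),\qquad W_{11}\asymp1 .$$

This proves (iii) and (iv). Relations (20) and (21) now extend to $j=k$.

*The update.* For $k<n\le k+d$, they give $\sigma_n=a_n+O(\varepsilon\omega_{k-1}\beta_n)$. The vector subtracted from $b_n$ in (18) is therefore

$$\frac{\sigma_n}{\sigma_k}b_k=\rho_k\Big(\frac{a_n}{\omega_{k-1}}+O(\varepsilon\beta_n)\Big)\big(u_k+O(\varepsilon)\big), \tag{23}$$

where $|\rho_k|=\omega_{k-1}|b_k|/|\sigma_k|\asymp1$. Thus the new $b_n$ is $O(\beta_n)$. Moreover, $|\sigma_n/\sigma_k|\lesssim\beta_n/\beta_k\lesssim\eta_k$. These bounds have sum $O(\varepsilon)$ over all steps, so (16) persists.

If $k\le d$, then $q_k$ is constant and the derivatives are unchanged. Otherwise $a_n'$ changes by at most a constant times

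$$\frac{\beta_n}{\beta_k}e_{k-p}=e_{n-p}\frac{s_{n-p}}{s_{k-p}}\lesssim\varepsilon e_{n-p}.$$

We may therefore apply (19) and (21), with $j=k$, to the updated column. This gives $a_n=-w_k^Tb_n+O(\varepsilon\omega_k\beta_n)$, and so $|a_n|\lesssim\omega_k\beta_n$.

For the new column, $|\chi_k(1/2)|\asymp\xi_k$ gives

$$|a_{k+p}|\asymp\xi_ke_k=\omega_k\beta_{k+p},\qquad|b_{k+p}|\asymp\xi_k|b_k|\asymp|b_k|^2\beta_{k+p},\qquad|a_{k+p}'|\lesssim e_k .$$

This proves (i) and (ii) at step $k+1$.

*Uniformity.* Fix neighbourhoods of the vectors $\pm v_j$ in which $d$ consecutive vectors remain uniformly independent and adjacent vectors remain uniformly nonorthogonal. While the directions stay in these neighbourhoods, the relations

$$e_k\asymp|a_k|\asymp\omega_{k-1}|b_k|,\qquad\omega_k\asymp e_k|b_k|,\qquad|\rho_k|\asymp1$$

have constants determined by $p$. Indeed, the other constants of the induction enter them only through terms that carry a factor $\varepsilon$.

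These relations fix the constants in (i) and (ii) for each column when it is created. Each elimination multiplies the constants in (i) by at most a fixed factor, and a column undergoes at most $d$ eliminations. The lower bound for $|b_k|/\beta_k$ depends only on (ii), on the bounds for $\rho_j$, and on the chosen neighbourhoods. Thus no constant grows with $k$. We choose $\varepsilon$ last, so that all neglected terms are small and (iv) keeps the directions in their neighbourhoods. □

**4.4. Proof of Theorem 4.1.** Fix such an $\varepsilon$. For $p\ge2$, Lemma 4.3 gives $e_k>0$ and

$$e_{k+1}\asymp e_k\beta_k\beta_{k+1},\qquad\beta_{k+p}\asymp e_k^2/\beta_k\qquad(k\ge1).$$

Therefore

$$\frac{e_{k+p+1}}{e_{k+p}}\asymp\frac{e_k^2e_{k+1}^2}{\beta_k\beta_{k+1}}\asymp e_k^3e_{k+1}.$$

The two ends of this chain are also comparable for $p=1$, since then $e_{k+1}\asymp e_k^3$. It follows that consecutive terms of the positive sequence $\delta_{k+p}/(\delta_k\pi_k^4)$ have ratio $\asymp1$. This proves the first inequality in (14), for some $K\ge1$.

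The numbers $\ell_k=\log(K/\delta_k)$ then satisfy (13) with the inequality reversed. Comparison with a large multiple of (12) gives $\ell_k\le K'\tau_p^k$. After enlarging $K$, this is the second inequality. Dividing $A$ and $M$ by $5$ restores the scaling of §2 and only changes $K$.

Finally, compress $A$ and $M$ to the finite-dimensional space

$$\mathcal V_n+\operatorname{Range}(U)+\operatorname{Span}(x).$$

The difference still has rank $p$, the pair $(\lambda,x)$ is preserved, and $\lambda'$, $\mu$, and the norms do not increase. For $j<n$, the vector $z_j$ belongs to this space and solves the compressed equation $(\theta_jI-M)z_j=Ex_j$. By induction, the first $n$ subspaces and Ritz values are unchanged. □

## 5. Conclusion.

For a simple largest eigenvalue, and under the separation assumption (H2), the rank $p$ of $A-M$ determines the worst-case R-order of the unrestarted Davidson method. This order is the root greater than one of $(\tau-1)(\tau^p-1)=4$. It equals three for rank one and still exceeds two for rank two. The size of $A-M$ affects the guarantee only through the constants. With restarting, a basis of $p+1$ vectors is enough for quadratic convergence of the cycles. Block versions, indefinite preconditioners, and rounding errors are not covered by this analysis.
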